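\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\bits}{\mathrm{bits}}

\title[Hardness of Learning Narrow Neural Networks]{On the Hardness of Learning One Hidden Layer Neural Networks with Very Few Neurons}
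\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how few neurons make a one hidden layer ReLU network hard to learn from standard Gaussian inputs in $\R^d$ with Gaussian label noise. Li, Zadik and Zampetakis proved hardness at width $\omega(\sqrt{d\log d})$, and periodic constructions such as theirs stop at about $\log d$ neurons. We prove that (1) width $\omega(\log\log d)$ is already hard for all polynomial-time algorithms, and (2) for such widths $k\le\log d$, learning to error $\eps$ is impossible in time $d^{o(k/\log\log d)}\poly(1/\eps)$. Our assumption is the exponential hardness of circular Learning with Errors (LWE), which is the problem of recovering the secret key of a standard fully homomorphic encryption scheme. The reduction computes on the encrypted weights of the network, and yet outputs ordinary unencrypted examples.
\end{abstract}
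\maketitle

\section{Introduction}\label{sec:intro}

Consider a learner who observes independent pairs $(x_i,f(x_i)+\xi_i)$, where $x_i\sim N(0,I_d)$, $\xi_i\sim N(0,\sigma^2)$, and
\[
f(x)=\sum_{j=1}^k a_j(\langle w_j,x\rangle+b_j)_+
\]
is an unknown network of width $k$. The learner wants a predictor of small mean squared error or, more modestly, one that noticeably beats the best constant. Li, Zadik and Zampetakis \cite{LZZ24} showed that even the modest goal is out of reach in polynomial time when $k=\omega(\sqrt{d\log d})$, unless worst-case lattice problems are easy for quantum computers.

General-purpose algorithms, however, lose their polynomial running time much earlier, as soon as $k$ is unbounded. Much of the work on them aims to improve the dependence on $k$, and a lower bound for wide networks says little about how far this can go. For instance, it is compatible with running time $2^{O(k)}\poly(d,1/\eps)$. This leaves the following question.
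\begin{center}
\emph{How many neurons does it take to make one hidden layer hard to learn?}
\end{center}
We show that any number growing faster than $\log\log d$ is enough, under a cryptographic assumption.

\subsection{Prior work}
Algorithms that make no genericity assumption on the weights are mostly stated for networks without biases. For these, Chen, Klivans and Meka \cite{CKM22} achieve time polynomial in $d$ and exponential in $\poly(k/\eps)$. Diakonikolas and Kane \cite{DK24}, improving on \cite{CN24}, achieve time $(dk/\eps)^{O(k)}$. Fully polynomial time has recently been obtained when the $a_j$ are positive \cite{Zhe26,DDWZ26}, or when a bounded number of them are negative \cite{LY27}.

For narrow networks, the known lower bounds concern restricted algorithms. Correlational statistical query algorithms need $d^{\Omega(k)}$ resources \cite{DKKZ20}; see also \cite{GGJKK20}. Such bounds can be misleading, since an algorithm may apply a nonlinear map to the labels, and \cite{CKM22} gets around them in just this way. General statistical query bounds are known for hidden direction models that match many Gaussian moments \cite{DKS17,DPLB24}.

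Lower bounds against all efficient algorithms are known for deeper networks \cite{DV21,CGKM22}. For one hidden layer they are due to \cite{SZB21} under adversarial noise and to \cite{LZZ24} under Gaussian noise. Both start from continuous LWE \cite{BRST21} and use a periodic function of one projection of $x$. Under exponential lattice assumptions, instances of this type can be scaled down to size about $\log d$, as Gupte, Vafa and Vaikuntanathan \cite{GVV22} did for Gaussian mixtures. We explain in Section~\ref{sec:sketch} why periodicity goes no further. For non-Gaussian inputs, thresholds close to $\log\log d$ have been derived from LWE for intersections of halfspaces \cite{Tie24} and for juntas \cite{Var26}.

\subsection{Contribution}
Our source of hardness is \emph{circular LWE}: recover an LWE secret, given LWE samples and encryptions of the bits of that secret under itself. Assumptions of this kind have supported lattice-based fully homomorphic encryption since \cite{Gen09}.

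\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
Suppose that circular LWE requires exponential time. Then for every $k=\omega(\log\log d)$, no polynomial-time algorithm weakly learns width $k$ networks under Gaussian inputs and Gaussian noise. If also $k\le\log d$, no algorithm learns them to error $\eps$ in time $d^{o(k/\log\log d)}\poly(1/\eps)$.
\end{theorem}

The first statement excludes running time $2^{O(k)}\poly(d,1/\eps)$, and even $2^{2^{o(k)}}\poly(d,1/\eps)$. The second extends the exponent of the correlational bound $d^{\Omega(k)}$ to all algorithms, up to a factor $\log\log d$, for networks with biases. The hard networks are normalized, and all their neurons point in the same direction. The method applies to any slight perturbation of the Gaussian in a hidden direction that preserves enough moments. In Section~\ref{sec:mixtures} we use it for mixtures of $\omega(\log\log d)$ Gaussians.

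The improvement over \cite{LZZ24} has two costs. First, the assumption is stronger, and circular LWE is not known to follow from worst-case lattice problems. Second, the variance of our hard networks is below the noise variance, by a factor of at most $d^{\gamma}$ for an arbitrarily small constant $\gamma>0$. In \cite{LZZ24} the signal may dominate the noise.

\subsection{Organization}
Section~\ref{sec:prelim} sets up the learning problem and the assumption. Section~\ref{sec:main} contains the formal theorem and an outline of its proof. Section~\ref{sec:sampler} turns circular LWE into a sampler for moment matching distributions. Section~\ref{sec:nn} constructs the networks and completes the proof. Section~\ref{sec:mixtures} treats Gaussian mixtures.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Logarithms are in base $2$, and $\TV$ is total variation distance. We write $Z$ for a standard Gaussian variable and $\varphi$ for its density. Let $h_p=\mathrm{He}_p/\sqrt{p!}$ be the orthonormal Hermite polynomials, and put $\hat r_p=\E[r(Z)h_p(Z)]$. The functions $u_p=h_p\varphi$ satisfy
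\begin{equation}\label{eq:hermite}
u_p'=-\sqrt{p+1}\,u_{p+1},\qquad |u_p|\le1,
\end{equation}
where the bound follows from Cram\'er's inequality $|h_p(t)|\le1.09\,e^{t^2/4}$.

The LWE dimension is always $n$. A real function is \emph{efficiently computable} if it can be evaluated to within $2^{-B}$ in time $\poly(n,B)$. Our reductions represent real numbers by $\poly(n)$ bits, enough that rounding affects each sample with probability at most $2^{-n}$.

\subsection{PAC-learning with Gaussian input distribution}
An example for $f:\R^d\to\R$ at noise level $\sigma$ is a pair $(x,f(x)+\xi)$ with independent $x\sim N(0,I_d)$ and $\xi\sim N(0,\sigma^2)$. The error of a hypothesis $\tilde f$ is $\E(\tilde f(x)-f(x))^2$. Hypotheses may have any form. The running time of a learner also bounds its number of examples and the time to evaluate its hypothesis.

\begin{definition}[Learning and weak learning]
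An algorithm \emph{learns} a class to error $\eps$ if, for all large $d$ and every $f$ in the class, its hypothesis has error at most $\eps$ with probability at least $2/3$. It \emph{$\eps$-weakly learns} the class if the same holds with error at most $\Var(f)-\eps$.
\end{definition}

\subsection{Circular Learning with Errors}
Let $q$ be the least prime above $n^5$, and let the key $s\in\Z_q^n$ be uniform. An \emph{LWE sample} is a vector $(a,\langle a,s\rangle+e)\in\Z_q^{n+1}$. Here $a$ is uniform, and $e$ is an independent draw from $N(0,n^2)$, rounded to an integer and conditioned on $|e|\le n^2$.

Put $N=(n+1)\lceil\log q\rceil$. For $c\in\Z_q^{n+1}$ let $\bits(c)\in\{0,1\}^N$ be its binary expansion, and let $G$ be the $(n+1)\times N$ matrix of powers of two and zeros with $G\,\bits(c)=c$. Let $\beta_1,\beta_2,\dots$ be the bits of $s$. The \emph{evaluation key} consists of the matrices
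\[
C_i=A_i+\beta_iG,
\]
where the columns of the $A_i$ are independent LWE samples. These are the encryptions of the key bits in the scheme of Gentry, Sahai and Waters \cite{GSW13}. An \emph{attacker} is a possibly non-uniform algorithm that receives the evaluation key and may draw fresh LWE samples.

\begin{conjecture}[Exponential hardness of circular LWE]\label{conj}
There is $c>0$ such that, for all large $n$, every attacker running in time $2^{cn}$ outputs $s$ with probability less than $1/2$.
\end{conjecture}

Without the evaluation key this is the exponential hardness of LWE, which is supported by Regev's reduction from worst-case lattice problems \cite{Reg09} and is used in \cite{GVV22}. We know of no attack that exploits the evaluation key; see \cite{MV24} for a study of circular LWE assumptions. We need only that the key cannot be recovered. Our proofs work equally for any larger prime $q=\poly(n)$ and any noise distribution bounded by $n^2$.

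\section{Main Result}\label{sec:main}

We work with normalized networks,
\[
\sF_k=\Big\{x\mapsto\sum_{j=1}^ka_j(\langle w_j,x\rangle+b_j)_+\ \Big|\ \sum_j|a_j|\le1,\ \|w_j\|_2=1,\ |b_j|\le\sqrt k\Big\}.
\]
A nearly constant function cannot be weakly learned for trivial reasons, so we also define $\sF_{k,v}=\{f\in\sF_k:\Var(f)\ge v\}$.

\begin{theorem}\label{thm:main}
Assume Conjecture~\ref{conj}. Let $k=\omega(\log\log d)$, and let the noise level satisfy $1/\poly(d)\le\sigma\le1$.
\begin{enumerate}
\item[(a)] For every constant $\gamma>0$ and every $\eps=1/\poly(d)$, no polynomial-time algorithm $\eps$-weakly learns $\sF_{k,\sigma^2d^{-\gamma}}$.
\item[(b)] If $k\le\log d$, there is no algorithm which, given $\eps\in(0,1)$, learns $\sF_k$ to error $\eps$ in time $d^{o(k/\log\log d)}\poly(1/\eps)$.
\end{enumerate}
\end{theorem}

\subsection{Proof Sketch and Comparison with \cite{LZZ24}}\label{sec:sketch}
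A continuous LWE sample reveals a multiple of $\langle w,x\rangle$ modulo $1$, so the reduction in \cite{LZZ24} can compute periodic functions of $\langle w,x\rangle$. To hide $w$ from low-degree statistics, the frequency must be $\omega(\sqrt{\log d})$. To agree with the periodic function on all examples, the network must oscillate over $\omega(\sqrt{\log d})$ standard deviations. That takes $\omega(\log d)$ neurons. We drop periodicity and proceed in three steps.

First, we encode the key in the hidden direction. Split $s$ into $m$ short shares $s(1),\dots,s(m)$, any $\Delta$ of which determine it. Split the coordinates of $x$ into $m$ blocks, and let $w$ select coordinate $s(j)$ of block $j$. When $n$ is a large multiple of $\log d$, the key has $O(\log d\log\log d)$ bits, so we can take $\Delta=O(\log\log d)$.

Second, we sample $x$ with a prescribed bias along $w$. Homomorphic evaluation gives an encryption of any bit $F(s)$, which we cannot decrypt. But decryption is almost linear, so it splits among any $\Delta$ shares. We let every coordinate in $\Delta$ blocks do its part of the decryption as if its own index were the true share. This produces a public table of signs, in which the $\Delta$ entries selected by $w$ have a product correlated with $F(s)$ (Lemma~\ref{lem:parity}). With such tables we can produce any small bias whose Efron--Stein components all involve at least $\Delta$ coordinates. A function of $\langle w,x\rangle$ whose first $K\ge4\Delta$ Hermite coefficients vanish has this property up to an error $m^{-K/4}$ (Theorem~\ref{thm:sampler}).

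Third, we construct a network $g$ of width $O(K)$ such that \emph{every} bounded function of $g$ is nearly orthogonal to $h_1,\dots,h_K$ (Lemma~\ref{lem:link}). This is an approximate form of having a large generative exponent in the sense of \cite{DPLB24}. It allows us to draw the label first and then sample the input given the label. We multiply the bias by one bit of the key, so that the success or failure of a learner reveals this bit.

\section{Circular LWE reduction to Moment Matching Distributions}\label{sec:sampler}

Throughout, $n$ is sufficiently large. We call positive integers $\Delta,K,m,d$ \emph{admissible} if, with $\ell=\lceil n/\Delta\rceil$,
\begin{equation}\label{eq:adm}
4\Delta\le K\le\log d\le n/3,\qquad q\le m\le q^\ell\le\sqrt d,\qquad m^K\ge2^{4n}.
\end{equation}
In particular $m>n^5\ge\Delta^4$.

Let $\KK$ be the field with $q^\ell$ elements, and fix distinct $\alpha_1,\dots,\alpha_m\in\KK$. After padding with zeros, view $s$ as the coefficient vector of a polynomial of degree less than $\Delta$ over $\KK$. Let $s(j)\in\KK$ be its value at $\alpha_j$. For every $J\subseteq[m]$ of size $\Delta$, the map $s\mapsto(s(j))_{j\in J}$ is $\Z_q$-linear and injective. Hence for any $a\in\Z_q^n$ we can compute $\Z_q$-linear maps $L_j:\KK\to\Z_q$ such that
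\begin{equation}\label{eq:split}
\langle a,s\rangle=\sum_{j\in J}L_j(s(j))\qquad\text{for all }s.
\end{equation}
Index $mq^\ell\le d$ of the coordinates of $\R^d$ by $[m]\times\KK$, and define the unit vector $w_s$ by
\[
\langle w_s,x\rangle=\frac1{\sqrt m}\sum_{j=1}^mx_{j,s(j)}.
\]
All statements in this section hold for each fixed key and evaluation key. Probabilities are over the attacker's coins and fresh LWE samples.

\begin{theorem}\label{thm:sampler}
Let $\Delta,K,m,d$ be admissible. Let $r:\R\to\R$ be efficiently computable, with
\begin{equation}\label{eq:r}
|r|\le m^{-3\Delta},\qquad\hat r_0=0,\qquad\sum_{p=1}^K\hat r_p^2\le m^{-K/2}.
\end{equation}
Let $\beta$ be the bit of $s$ in a given position. In time $\poly(d)$, an attacker can draw from a distribution within total variation distance $3\cdot2^{-n}$ of the one with density $1+\beta\,r(\langle w_s,x\rangle)$ relative to $N(0,I_d)$.
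\end{theorem}

The proof is in Section~\ref{sec:pf}, after two lemmas. A vector $(a,b)\in\Z_q^{n+1}$ \emph{encrypts} $\mu\in\{0,1\}$ with noise $e$ if $b-\langle a,s\rangle=\mu\lfloor q/2\rfloor+e$ and $|e|\le q/5$. Then $\mu=\Dec(b-\langle a,s\rangle)$, where $\Dec(u)$ is $0$ if $u$ is within $q/4$ of $0$ modulo $q$, and $1$ otherwise.

The first lemma is not new. It combines bootstrapping \cite{Gen09} through branching programs \cite{BV14,CGGI20} with the sanitization method of Ducas and Stehl\'e \cite{DS16}. We include a proof for our parameters.

\begin{lemma}\label{lem:fhe}
There are distributions $\mathcal D_0,\mathcal D_1$ on encryptions of $0$ and of $1$, depending only on the key and the evaluation key, with the following property. Given a Boolean circuit $\Gamma$, an attacker can draw, in time $|\Gamma|\poly(n)$, from a distribution within total variation distance $2^{-n}$ of $\mathcal D_{\Gamma(s)}$.
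\end{lemma}

\begin{proof}
Let $\bar s=(-s,1)$. For any vectors $c_0,c_1$, the vector $c=c_0+C_i\,\bits(c_1-c_0)$ satisfies $\langle\bar s,c\rangle=\langle\bar s,c_{\beta_i}\rangle+e$ with $|e|\le Nn^2$. Take a layered branching program that reads each bit of $s$ once. Assign $(0,\mu\lfloor q/2\rfloor)$ to each sink labeled $\mu$, and apply this selection rule backwards, layer by layer. At the source we get an encryption of the program's output with noise at most $N^2n^2=o(q)$.

Given two encryptions, the NAND of their plaintexts is computed from $s$ by such a program of width $q^2$, which tracks two partial inner products. Constants and bits of $s$ are also computed by such programs. So we can evaluate $\Gamma$ gate by gate and obtain an encryption of $\mu=\Gamma(s)$.

Now repeat the following step $n$ times. Run the decryption program on the current vector, which brings the noise down to $o(q)$. Add a fresh LWE sample, and add a uniform integer from $[-q/8,q/8]$ to the last coordinate. The result encrypts $\mu$, and its first $n$ coordinates are uniform and independent of its noise. From any two encryptions of $\mu$, one step leads to laws at total variation distance at most $1/2$, because they differ only by a shift of size $o(q)$ in the uniform integer. After $n$ steps the distance is at most $2^{-n}$. Define $\mathcal D_\mu$ as the law after $n$ steps from $(0,\mu\lfloor q/2\rfloor)$.
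\end{proof}

The next lemma turns an encrypted bit into a correlation in public data. For $z\in\{\pm1\}^{J\times\KK}$ write $\chi_s(z)=\prod_{j\in J}z_{j,s(j)}$.

\begin{lemma}\label{lem:parity}
Let $J\subseteq[m]$ have size $\Delta$, and let $F$ be a $\{\pm1\}$-valued circuit of size $\poly(d)$. In time $\poly(d)$, an attacker can draw $z\in\{\pm1\}^{J\times\KK}$ from a distribution within total variation distance $2^{-n}$ of the one with density
\[
1+q^{1-\Delta}F(s)\chi_s(z)
\]
relative to the uniform distribution.
\end{lemma}

\begin{proof}
Draw a uniform $z'\in\{\pm1\}^{J\times\KK}$. The bit $\mu$ defined by $(-1)^\mu=F(s)\chi_s(z')$ is computed from $s$ by a circuit of size $\poly(d)$. Let $(a,b)$ be the encryption of $\mu$ given by Lemma~\ref{lem:fhe}. At a cost of $2^{-n}$, we may assume that its law given $z'$ is exactly $\mathcal D_\mu$.

Compute the maps $L_j$ of \eqref{eq:split}, and draw $(b_j)_{j\in J}$ uniformly subject to $\sum_jb_j=b$. Fix $j_0\in J$ and define a table $\zeta\in\{\pm1\}^{J\times\KK}$ as follows. Set $\zeta_{j_0,i}=(-1)^{\Dec(b_{j_0}-L_{j_0}(i))}$. For $j\ne j_0$, set $\zeta_{j,i}=1$ if $L_j(i)=b_j$, and let $\zeta_{j,i}$ be an independent uniform sign otherwise. Output the entrywise product $z=z'\zeta$.

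Given $\mu$, the table $z'$ is independent of $\zeta$ and uniform subject to $\chi_s(z')=(-1)^\mu F(s)$. So given $(\mu,\zeta)$, the output has density
\[
1+(-1)^\mu\chi_s(\zeta)\,F(s)\chi_s(z).
\]
With probability exactly $q^{1-\Delta}$ we have $L_j(s(j))=b_j$ for all $j\neq j_0$. In that case $b_{j_0}-L_{j_0}(s(j_0))=b-\langle a,s\rangle$, and so $\chi_s(\zeta)=(-1)^\mu$. In every other case $\chi_s(\zeta)$ has an independent uniform sign as a factor. Thus $\E[(-1)^\mu\chi_s(\zeta)]=q^{1-\Delta}$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampler}}\label{sec:pf}
\begin{proof}
For $y\in\R^m$ put $R(y)=r(m^{-1/2}\sum_jy_j)$. Let $E_j$ be the operator that averages over a standard Gaussian $y_j$. The Efron--Stein decomposition is
\[
R=\sum_{U\subseteq[m]}R_U,\qquad R_U=\prod_{j\in U}(I-E_j)\prod_{j\notin U}E_j\,R.
\]
Write $R=R^{<}+R^{\ge}$, where $R^<$ collects the terms with $|U|<\Delta$. For a set $J$ of size $\Delta$, let $J^-=\{j\notin J:j<\max J\}$. Grouping the sets $U$ by their $\Delta$ smallest elements gives
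\begin{equation}\label{eq:group}
R^{\ge}=\sum_{|J|=\Delta}\Pi_JR,\qquad\Pi_J=\prod_{j\in J}(I-E_j)\prod_{j\in J^-}E_j.
\end{equation}
Finally, put $\theta=q^{1-\Delta}2^{-\Delta}\binom m\Delta^{-1}$. Then $\theta\ge(2qm)^{-\Delta}\ge m^{-3\Delta}\ge|r|$.

\medskip\noindent\textit{Definition of the sampler.}
\begin{enumerate}
\item Draw a uniform $J\subseteq[m]$ of size $\Delta$, and independent standard Gaussian arrays $X^{+},X^{-}\in\R^{[m]\times\KK}$.
\item Extend each $\tau\in\{\pm1\}^J$ to $[m]$ by $\tau_j=-1$ on $J^-$ and $\tau_j=+1$ for $j>\max J$. Consider the following function of the key:
\[
H(s)=\frac1{2^\Delta\theta}\sum_{\tau\in\{\pm1\}^J}\Big(\prod_{j\in J}\tau_j\Big)R\big(X^{\tau_1}_{1,s(1)},\dots,X^{\tau_m}_{m,s(m)}\big)\in[-1,1].
\]
\item Draw $V$ uniformly from $[-1,1]$. Let $F(s)=1$ if $V\le\beta H(s)$, and $F(s)=-1$ otherwise. Since $2^\Delta\le d$, this is a circuit of size $\poly(d)$ in the bits of $s$. Draw $z$ by Lemma~\ref{lem:parity}.
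\item Output $x$, where $x_{j,i}=X^{z_{j,i}}_{j,i}$ for $j\in J$ and $x_{j,i}=X^+_{j,i}$ for $j\notin J$. Fill any remaining coordinates with independent standard Gaussians.
\end{enumerate}

\noindent\textit{Law of the output.}
Up to an error of $2\cdot2^{-n}$, we may take the arithmetic and Lemma~\ref{lem:parity} to be exact. Let $Q$ be the law of $(J,X^+,X^-,z)$ when $z$ is replaced by an independent uniform table. Averaging over $V$, the true law has density $1+q^{1-\Delta}\beta H(s)\chi_s(z)$ relative to $Q$.

Let $x'$ be the array of entries of $X^\pm$ that step (4) does not select. Under $Q$, the arrays $x$ and $x'$ are standard Gaussian and $J,x,x'$ are independent. Put $y_j=x_{j,s(j)}$ and $y'_j=x'_{j,s(j)}$. Substituting $\tau_jz_{j,s(j)}$ for $\tau_j$ at each $j\in J$ yields
\[
H(s)\chi_s(z)=\frac1{2^\Delta\theta}\sum_{\tau\in\{\pm1\}^J}\Big(\prod_{j\in J}\tau_j\Big)R(y^\tau),
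\]
where $y^\tau_j$ is $y_j$ if $\tau_j=+1$ and $y'_j$ if $\tau_j=-1$. The expectation of the right side over $y'$ is $(2^\Delta\theta)^{-1}\Pi_JR(y)$. We now average over $J$. By \eqref{eq:group} and the choice of $\theta$, the density of $x$ relative to $N(0,I_d)$ is $1+\beta R^{\ge}(y)$.

\medskip\noindent\textit{Distance to the target.}
The target density is $1+\beta R(y)$, so it remains to show $\|R^<\|_2\le2^{-n}$. The addition formula for Hermite polynomials reads
\[
h_p\Big(m^{-1/2}\sum_jy_j\Big)=\sum_{p_1+\dots+p_m=p}\Big(\frac{p!\,m^{-p}}{p_1!\cdots p_m!}\Big)^{1/2}\prod_jh_{p_j}(y_j).
\]
Passing from $R$ to $R^<$ keeps the products with fewer than $\Delta$ nonzero $p_j$. Hence $\|R^<\|_2^2=\sum_p\hat r_p^2\pi_p$, where $\pi_p$ is the probability that $p$ uniform draws from $[m]$ take fewer than $\Delta$ distinct values. For $p>K$, using $\Delta\le m^{1/4}$ and $\Delta\le K/4$,
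\[
\pi_p\le\binom m\Delta\Big(\frac\Delta m\Big)^K\le m^{\Delta-3K/4}\le m^{-K/2}.
\]
Together with \eqref{eq:r}, this gives $\|R^<\|_2\le\sqrt2\,m^{-K/4}\le\sqrt2\cdot2^{-n}$. The extra factor $\sqrt2$ is harmless, since the total variation distance between the two laws is at most $\frac12\|R^<\|_2\le2^{-n}$.
\end{proof}

\section{The Cryptographic Hardness of Learning Narrow Neural Networks}\label{sec:nn}

Our network is a sum of identical thin bumps. We first choose their centers.

\begin{lemma}\label{lem:nodes}
There is an absolute constant $C_0\in\mathbb N$ such that the following holds for every integer $P\ge1$, with $M=C_0P$. There are reals $t_{-M},\dots,t_M$ with $|t_i-i/\sqrt M|\le1/(4\sqrt M)$ and
\[
\sum_{i=-M}^Mu_p(t_i)=0\qquad\text{for }p=1,\dots,P.
\]
They can be computed to $B$ bits in time $\poly(P,B)$.
\end{lemma}

\begin{proof}
We show that the grid $t_i^0=i/\sqrt M$ nearly works, and then correct it. Cauchy's estimate for $\sum_p\mathrm{He}_p(z)\zeta^p/p!=e^{z\zeta-\zeta^2/2}$ on $|\zeta|=\sqrt p$ gives $|h_p(z)|\le e^{|z|\sqrt p+p/2}$ for complex $z$. So if $C_0$ is large,
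\begin{equation}\label{eq:growth}
|h_p(z)|\le e^{(|z|^2+M)/200}\qquad(0\le p\le P+1).
\end{equation}
Let $W=h_ph_{p'}$ with $0\le p,p'\le P+1$. The Fourier transform of $W\varphi$ at frequency $\omega$ is $e^{-\omega^2/2}\E W(Z-\mathrm i\omega)$. By \eqref{eq:growth} its modulus is at most $2e^{M/100-0.49\omega^2}$. Poisson summation expresses $M^{-1/2}\sum_{i\in\Z}(W\varphi)(t_i^0)$ as the sum of this transform over $\omega\in2\pi\sqrt M\,\Z$. Also, the terms with $|i|>M$ contribute $O(e^{-0.48M})$, again by \eqref{eq:growth}. Therefore
\begin{equation}\label{eq:grid}
\Big|M^{-1/2}\sum_{|i|\le M}u_p(t_i^0)h_{p'}(t_i^0)-\mathbf 1\{p=p'\}\Big|\le e^{-M/3}.
\end{equation}

For $c\in\R^P$ and $1\le p\le P$, define
\[
t_i(c)=t_i^0+\sum_{p'=1}^Pc_{p'}h_{p'+1}(t_i^0),\qquad\Phi_p(c)=\frac1{\sqrt{(p+1)M}}\sum_{|i|\le M}u_p(t_i(c)).
\]
The case $p'=0$ of \eqref{eq:grid} gives $\|\Phi(0)\|_\infty\le e^{-M/3}$. By \eqref{eq:hermite},
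\[
\frac{\partial\Phi_p}{\partial c_{p'}}=-M^{-1/2}\sum_{|i|\le M}u_{p+1}(t_i(c))\,h_{p'+1}(t_i^0).
\]
We have $|h_{p'+1}(t_i^0)|\le e^{M/100}$. On the cube $\|c\|_\infty\le2e^{-M/3}$ it follows that $|t_i(c)-t_i^0|\le e^{-M/4}$. Since $u_{p+1}$ is $\sqrt{P+2}$-Lipschitz, \eqref{eq:grid} shows that on this cube every entry of $I+D\Phi(c)$ has modulus at most
\[
e^{-M/3}+3\sqrt{M(P+2)}\,e^{-M/4+M/100}\le\frac1{2P}.
\]
Thus $c\mapsto c+\Phi(c)$ is a $\frac12$-contraction of the cube into itself. Its fixed point gives the $t_i$, and iterating the map computes them.
\end{proof}

Fix admissible parameters and apply Lemma~\ref{lem:nodes} with $P=2K$, so that $M=O(n)$. Let $\psi(t)=(t+1)_+-2t_++(t-1)_+$ be the tent function on $[-1,1]$, and define
\begin{equation}\label{eq:net}
g(t)=\sum_{|i|\le M}\psi\big(m(t-t_i)\big),\qquad f_s(x)=\eta\,g(\langle w_s,x\rangle),\qquad\eta=m^{-4\Delta}.
\end{equation}
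The bumps have disjoint supports because $m>n^5$. In particular $0\le g\le1$.

\begin{lemma}\label{lem:link}
There is an absolute constant $C_1\in\mathbb N$ such that $f_s\in\sF_{C_1K,\,m^{-10\Delta}}$. Moreover, for every measurable $\Psi:[0,1]\to[-1,1]$, the function $r=\Psi\circ g$ satisfies $\sum_{p=1}^K\hat r_p^2\le m^{-2K}$.
\end{lemma}

\begin{proof}
The network $f_s$ has $6M+3$ neurons, with biases at most $\sqrt M+1\le\sqrt{6M+3}$ in modulus. Its output weights have total modulus $4(2M+1)m\eta\le1$. We have $\E g(Z)\le(2M+1)/m\le1/4$. On the interval $|t-t_0|\le1/(2m)$, which has Gaussian measure at least $1/(5m)$, we have $g\ge1/2$. Hence $\Var(f_s)\ge\eta^2/(80m)\ge m^{-10\Delta}$.

For the second claim let $1\le p\le K$ and $S_p(\xi)=\sum_iu_p(t_i+\xi)$. As $h_p$ is orthogonal to constants,
\[
\hat r_p=\int_{-1/m}^{1/m}\big(\Psi(\psi(m\xi))-\Psi(0)\big)S_p(\xi)\,d\xi.
\]
By \eqref{eq:hermite} and Lemma~\ref{lem:nodes}, the derivatives of $S_p$ of order $0,\dots,K-1$ vanish at $0$, and $|S_p^{(K)}|\le(2M+1)(2K)^{K/2}$. Since $(2K)^{K/2}/K!$ is bounded, Taylor's theorem gives $|S_p(\xi)|=O(M|\xi|^K)$. So $|\hat r_p|=O(Mm^{-K-1})$, and the claim follows from $KM^2=o(m^2)$.
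\end{proof}

We can now turn a learner into an attack. The following statement is unconditional.

\begin{theorem}\label{thm:reduction}
There is an absolute constant $C_2$ such that the following holds for all large $n$ and all admissible $\Delta,K,m,d$. Let $0<\sigma\le1$. Suppose that an algorithm $\sA$ $\eps$-weakly learns $\sF_{C_1K,\,\sigma^2m^{-10\Delta}}$ in dimension $d$ at noise level $\sigma$ in time $T$, where $T,1/\eps\le2^{n/3}$. Then an attacker recovers $s$ with probability $1-o(1)$ in time $(dT/\eps)^{C_2}$.
\end{theorem}

\begin{proof}
The network $\sigma f_s$ is in the class. Multiplying the labels by $\sigma$ and dividing the hypothesis by $\sigma$ gives an $\eps$-weak learner for $f_s$ at noise level $1$. So assume $\sigma=1$.

\medskip\noindent\textit{Generating examples.}
The label of an example for $f_s$ has density $\nu(y)=\E\,\varphi(y-\eta g(Z))$, which does not depend on $s$. Given the label $y$, the input has density $1+r_y(\langle w_s,x\rangle)$ relative to $N(0,I_d)$, where
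\[
r_y(t)=\frac{\varphi(y-\eta g(t))}{\nu(y)}-1.
\]
Suppose $|y|\le n$. Then $\varphi(y-a)/\varphi(y-a')\le e^{(n+1)\eta}$ for all $a,a'\in[0,\eta]$, and so $|r_y|\le3n\eta\le m^{-3\Delta}$. The function $r_y$ has Gaussian mean zero and depends on $t$ only through $g(t)$. By Lemma~\ref{lem:link} it satisfies \eqref{eq:r}. It is efficiently computable, as $\nu(y)$ is a sum of $O(M)$ Gaussian integrals over intervals.

Fix a position in the key, and let $\beta$ be the bit there. To generate a pair $(x,y)$, draw $y\sim\nu$ and apply Theorem~\ref{thm:sampler} to $r_y$. If $|y|>n$, which has probability less than $2^{-n}$, draw $x$ from $N(0,I_d)$ instead. Up to total variation distance $4\cdot2^{-n}$, the pair is an example for $f_s$ when $\beta=1$, and has independent $x$ and $y$ when $\beta=0$. For a fixed key and evaluation key, successive pairs are independent.

\medskip\noindent\textit{Definition of Algorithm $\mathcal B$.}
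As in \cite{SZB21,LZZ24}, we test the learner's hypothesis on fresh data.
\begin{enumerate}
\item Run $\sA$ on $T$ generated pairs. Let $\tilde f$ be its hypothesis, clipped to $[0,1]$. Use the value $0$ whenever $\sA$ or the hypothesis exceeds its time bound.
\item Average $\frac12(\tilde f(x)-\tilde f(x'))(y-y')$ over $O(\eps^{-2})$ fresh draws of two pairs $(x,y),(x',y')$.
\item Output $1$ if the average exceeds $\eps/4$, and $0$ otherwise.
\end{enumerate}

\noindent\textit{Proof of Correctness of $\mathcal B$.}
The algorithm uses $O(2^{2n/3})$ pairs, so at a cost of $o(1)$ we may assume that they have exactly the stated laws. The terms in step (2) have mean $\Cov(\tilde f(x),y)$ and variance $O(1)$. By Chebyshev's inequality, their average is within $\eps/5$ of that mean with probability at least $0.95$.

\smallskip\noindent\textbf{Case I: $\beta=1$.}
Clipping does not increase the error, as $0\le f_s\le1$. So with probability at least $2/3$,
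\[
\Var(f_s)-\eps\ge\Var(\tilde f-f_s)\ge\Var(f_s)-2\,\Cov(\tilde f(x),y).
\]
The covariance is then at least $\eps/2$. Hence $\mathcal B$ outputs $1$ with probability at least $0.6$.

\smallskip\noindent\textbf{Case II: $\beta=0$.}
The covariance is zero for every $\tilde f$. Hence $\mathcal B$ outputs $0$ with probability at least $0.9$.

\smallskip
A majority vote over $n$ runs finds $\beta$ except with probability $e^{-\Omega(n)}$. Doing this for each of the $n\lceil\log q\rceil$ positions recovers $s$. Since $n\le d$, the total time is $\poly(dT/\eps)$.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c$ be the constant of Conjecture~\ref{conj}. In both parts $A\ge4$ is a constant, chosen last.

(a) We may assume $\gamma\le1$. Suppose that there is such a learner, with $T,1/\eps\le d^C$. Given $n$, set
\[
d=\lceil2^{n/A}\rceil,\qquad\Delta=\lceil3A\log q\rceil,\qquad m=\lfloor d^{\gamma/(10\Delta)}\rfloor,\qquad K=\lceil4n/\log m\rceil.
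\]
Then $2^{\Omega(n)}\le q^\ell\le q\,2^{n/(3A)}\le\sqrt d$ and $m=2^{\Theta(n/\log n)}$. Since $\log m\le n/\Delta$, we have $K\ge4\Delta$. Also $K=O(\log n)=O(\log\log d)$. So for large $n$ the parameters are admissible, $C_1K\le k$, and $m^{-10\Delta}\ge d^{-\gamma}$. If $A$ is large enough in terms of $C$ and $c$, Theorem~\ref{thm:reduction} applies and recovers the key in time $d^{C_2(2C+1)}\le2^{cn}$. This contradicts Conjecture~\ref{conj}.

(b) Suppose that there is a learner with running time $d^{o(k/\log\log d)}\eps^{-C}$. Given a large $d$, set
\[
K=\lfloor k/C_1\rfloor,\qquad\Delta=\lfloor K/A\rfloor,\qquad n=\Big\lfloor\frac{\Delta\log d}{40\log\log d}\Big\rfloor,\qquad m=\lceil2^{4n/K}\rceil.
\]
Then $n=\omega(\log d)$ and $n\le\log^2d$. Hence $\log q\le11\log\log d$ and $q^\ell\le q\,d^{11/40}\le\sqrt d$. Moreover $\log m=\Theta(\log d/\log\log d)$, so $m\ge q$, and $4n/K\le\ell$, so $m\le q^\ell$. The parameters are admissible.

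Run the learner with $\eps=\sigma^2m^{-10\Delta}/2$, which is at least $2^{-41n/A}$ for large $d$. It then $\eps$-weakly learns $\sF_{C_1K,\,\sigma^2m^{-10\Delta}}$. Both $d$ and $d^{o(k/\log\log d)}$ are $2^{o(n)}$, so $dT/\eps\le2^{42(C+1)n/A}$. If $A$ is large enough, Theorem~\ref{thm:reduction} recovers the key in time $2^{cn}$ for infinitely many $n$. This again contradicts Conjecture~\ref{conj}.
\end{proof}

\section{Gaussian Mixtures with Few Components}\label{sec:mixtures}

Theorem~\ref{thm:sampler} also applies to the mixtures of Diakonikolas, Kane and Stewart \cite{DKS17}. The bound of \cite{GVV22} needs about $\log d$ components, but it holds at constant total variation distance and without circularity.

\begin{corollary}
Assume Conjecture~\ref{conj}. Let $k=\omega(\log\log d)$ and let $\gamma>0$ be constant. No polynomial-time algorithm decides from samples, with success probability $2/3$, whether a mixture of $k$ Gaussians in $\R^d$ equals $N(0,I_d)$ or is at total variation distance at least $d^{-\gamma}$ from it.
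\end{corollary}

\begin{proof}
Take the parameters from the proof of Theorem~\ref{thm:main}(a), and $\eta=m^{-4\Delta}$. Let $X$ follow the $K$-point Gauss--Hermite quadrature rule. It matches $2K-1$ moments of $Z$ and satisfies $|X|\le2\sqrt K$. Let $\rho$ be the density of $\sqrt{1-m^{-2}}\,X+Z/m$, with $Z$ independent of $X$. It matches the same moments. Completing the square gives $\rho/\varphi\le m\,\E e^{X^2/2}\le me^{2K}\le m^2$. Therefore $r=\eta(\rho/\varphi-1)$ satisfies \eqref{eq:r}, and it is efficiently computable.

The law with density $1+r(\langle w_s,x\rangle)$ relative to $N(0,I_d)$ is a mixture of $K+1\le k$ Gaussians. The density $\rho$ puts mass at least $0.99$ on $K$ intervals of length $6/m$. So the distance of the mixture from $N(0,I_d)$ is $\eta\,\TV(\rho,\varphi)\ge\eta/2\ge d^{-\gamma}$. By Theorem~\ref{thm:sampler}, a tester running in time $d^C$ would reveal each bit of $s$ by a majority vote. The total time is $\poly(d^{C+1})$, which is below $2^{cn}$ for large $A$.
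\end{proof}

\section{Conclusions}
Under the exponential hardness of circular LWE, $\omega(\log\log d)$ neurons in one hidden layer suffice to defeat every polynomial-time learner under Gaussian inputs and Gaussian noise. For widths from there up to $\log d$, a learner that is polynomial in $1/\eps$ needs an exponent of $d$ that is linear in the width, up to a factor $\log\log d$.

Three questions remain. The factor $\log\log d$ is the ratio between the length of an LWE key and its security level, and we do not know whether every unbounded width is hard. We also do not know whether plain LWE suffices. Finally, our sampler produces only a slight bias, so the case of very narrow networks whose signal dominates the noise is open.

\begin{thebibliography}{GGJKK20}
\small
\bibitem[BRST21]{BRST21} J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem[BV14]{BV14} Z. Brakerski, V. Vaikuntanathan. Lattice-based FHE as secure as PKE. \emph{ITCS}, 2014.
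\bibitem[CGGI20]{CGGI20} I. Chillotti, N. Gama, M. Georgieva, M. Izabach\`ene. TFHE: fast fully homomorphic encryption over the torus. \emph{J. Cryptology} 33, 2020.
\bibitem[CGKM22]{CGKM22} S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. \emph{NeurIPS}, 2022.
\bibitem[CKM22]{CKM22} S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. \emph{FOCS 2021}, 2022.
\bibitem[CN24]{CN24} S. Chen, S. Narayanan. A faster and simpler algorithm for learning shallow networks. \emph{COLT}, 2024.
\bibitem[DDWZ26]{DDWZ26} I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
\bibitem[DK24]{DK24} I. Diakonikolas, D. Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. \emph{COLT}, 2024.
\bibitem[DKKZ20]{DKKZ20} I. Diakonikolas, D. Kane, V. Kontonis, N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. \emph{COLT}, 2020.
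\bibitem[DKS17]{DKS17} I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem[DPLB24]{DPLB24} A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. \emph{COLT}, 2024.
\bibitem[DS16]{DS16} L. Ducas, D. Stehl\'e. Sanitization of FHE ciphertexts. \emph{EUROCRYPT}, 2016.
\bibitem[DV21]{DV21} A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. \emph{COLT}, 2021.
\bibitem[Gen09]{Gen09} C. Gentry. Fully homomorphic encryption using ideal lattices. \emph{STOC}, 2009.
\bibitem[GGJKK20]{GGJKK20} S. Goel, A. Gollakota, Z. Jin, S. Karmalkar, A. Klivans. Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. \emph{ICML}, 2020.
\bibitem[GSW13]{GSW13} C. Gentry, A. Sahai, B. Waters. Homomorphic encryption from learning with errors: conceptually-simpler, asymptotically-faster, attribute-based. \emph{CRYPTO}, 2013.
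\bibitem[GVV22]{GVV22} A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. \emph{FOCS}, 2022.
\bibitem[LY27]{LY27} Z. Liu, Y. Yan. Learning ReLU networks with few negative output weights in polynomial time. arXiv:2612.46329.
\bibitem[LZZ24]{LZZ24} S. Li, I. Zadik, M. Zampetakis. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477.
\bibitem[MV24]{MV24} D. Micciancio, V. Vaikuntanathan. SoK: learning with errors, circular security, and fully homomorphic encryption. \emph{PKC}, 2024.
\bibitem[Reg09]{Reg09} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM} 56, 2009.
\bibitem[SZB21]{SZB21} M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.
\bibitem[Tie24]{Tie24} S. Tiegel. Improved hardness results for learning intersections of halfspaces. \emph{COLT}, 2024.
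\bibitem[Var26]{Var26} G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.
\bibitem[Zhe26]{Zhe26} Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.
\end{thebibliography}

\end{document}
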